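# Two species $k$-body embedded Gaussian unitary ensembles: $q$-normal eigenvalue density for almost all particle numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** One choice of the interaction strengths of the two species ensemble EGUE($k:\pi\nu$) defines the Hamiltonian for all particle numbers $(m_1,m_2)$. We ask for which $(m_1,m_2)$ the ensemble averaged eigenvalue density is $q$-normal. Let each fermion species have of order $N$ single particle states. For every $k$ and all strengths, the density is within Kolmogorov distance $\varepsilon$ of the $q$-normal form for all but $O_\varepsilon(N^{3/2}\log N)$ pairs $(m_1,m_2)$, and this order is attained. For $k=O(\sqrt N)$ and fillings away from $0$ and $1$, the exceptions lie near a bounded number of curves. In this regime, asymptotic agreement of the sixth moment throughout an open set of fillings is equivalent to the $q$-normal form there. For a single pair $(m_1,m_2)$, even the sixth and eighth moments together do not suffice. For bosons at bounded density the sharp order of the number of exceptions is $N^{3/2}$.

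## I. Introduction

Embedded ensembles model a finite many-particle system by a random $k$-body interaction acting in $m$-particle space [1]. Mon and French showed that their eigenvalue density changes from a Gaussian to a semicircle as $k$ grows [2], and the underlying $U(N)$ algebra was developed in [3,4]. The interpolating law is the $q$-normal. It was found for quantum spin glasses in [5] and identified for embedded ensembles from low moments in [6]. Recently Tall and Tomsovic derived all its moments for one species, with $m/N$ and $k^2/m$ fixed [7].

Vyas and Kota studied two species, such as protons and neutrons [8]. Their Hamiltonian has a term acting on $i$ particles of one kind and $j=k-i$ of the other, with a free strength $v^2(i,j)$ for each $i$. They compared the sixth moment with its $q$-normal value in a number of examples, concluded that the density is $q$-normal whatever the strengths, and suggested the eighth moment as a further check. The review [9] also rests on moments up to order six. On the other hand, sums of Hamiltonians of different ranks lead in general to mixed $q$-Gaussian laws [10], as is known for SYK models [11,12] and for graph independence [13]. So some qualification is needed.

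In statistical spectroscopy one interaction serves a whole chart of nuclei. This suggests a question that we have not found in the literature: *for a given interaction, for which particle numbers is the density $q$-normal?* We show that it is so for almost all of them, with no assumption on $k$ or the strengths, when both species have of order $N$ states. A deviation needs two well separated values of $i$ that share the variance, and changing $m_1$ or $m_2$ destroys this balance. The same principle makes order parameters self-averaging for almost all values of the conjugate field [14]. For fermions the balance shifts unusually slowly near half filling, and this produces a logarithm in the sharp count.

Section II fixes the notation. Section III gives all moments, with errors uniform in $k$ and the strengths. Section IV counts and locates the exceptions and examines the sixth moment test. Section V treats bosons and Section VI concludes.

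## II. Preliminaries

### A. Definition of EGUE($k:\pi\nu$)

Species $a=1,2$ has $m_a$ fermions in $N_a$ single particle (sp) states. The Hamiltonian is [8]
$$H=\sum_{i+j=k}\ \sum_{\alpha,\beta,a,b}V_{\alpha a:\beta b}(i,j)\,A^\dagger_\alpha(i)A_\beta(i)\,A^\dagger_a(j)A_b(j).\tag{1}$$
Here $A^\dagger_\alpha(i)$ and $A^\dagger_a(j)$ create normalized basis states of $i$ particles of species 1 and $j$ particles of species 2. The $V(i,j)$ are independent GUEs with matrix element variances $v^2(i,j)\ge0$.

A pair $(m_1,m_2)$ is called a *sector*, and sectors in which $H=0$ are ignored. We write $\langle\cdot\rangle$ for the normalized trace in a sector and an overline for the ensemble average. Put
$$n_a=N_a-m_a,\qquad L_a=\min(m_a,n_a),\qquad M_a=m_an_a/N_a,$$
so that $L_a/2\le M_a\le L_a$.

We fix $\kappa\ge1$ and assume $N/\kappa\le N_1,N_2\le N$. A sector is in the *bulk* if its fillings $m_a/N_a$ lie in a fixed compact subset of $(0,1)$. Constants may depend on $\kappa$, on this subset and on the accuracy $\varepsilon$. They depend on $k$ and the strengths only through bounds that are explicitly assumed.

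### B. The $q$-normal form

For $q\in[0,1]$, the $q$-normal law is the symmetric law with even moments $\sum_D q^{\mathrm{cr}(D)}$ [15]. The sum runs over the pairings (chord diagrams) $D$ of $2p$ points, and $\mathrm{cr}(D)$ counts crossings. The law has a continuous distribution function and is determined by its moments. For $q<1$ it has compact support, and its density vanishes like a square root at the edges.

Let $\mu_p$ be the moments of the ensemble averaged eigenvalue density, scaled to unit variance. The odd ones vanish. As in [8], we set $q=\mu_4-2$, and we put
$$\Delta=\mu_6-(5+6q+3q^2+q^3).$$
Let $d$ be the Kolmogorov distance from the scaled density to the $q$-normal with this $q$. A sector is *$\varepsilon$-exceptional* if $d>\varepsilon$.

### C. Results from $U(N)$ algebra

Here and in Section III A there is one species, and $N,m,n,L,M$ refer to it. Let
$$\Lambda^\nu(N,m,r)=\binom{m-\nu}{r}\binom{n+r-\nu}{r}.$$
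For $0\le r\le m$, let $h_r$ be an EGUE($r$) Hamiltonian divided by $\Lambda^0(N,m,r)^{1/2}$.

We use the following facts from [3,4]. The operators on $m$-particle space split into tensor ranks $\nu=0,\dots,L$, orthogonal for the norm $\|X\|^2=\langle X^\dagger X\rangle$. Rank $0$ consists of the scalars, and an $r$-body operator contains only $\nu\le r$. The map $\Phi_r(X)=\overline{h_rXh_r}$ acts on rank $\nu$ as multiplication by
$$\varphi_r(\nu)=\Lambda^\nu(N,m,r)/\Lambda^0(N,m,r).\tag{2}$$
These numbers lie in $[0,1]$ and do not increase with $r$.

We also need the standard bound
$$\overline{\langle h^{2p}\rangle}\le(2p-1)!!,\tag{3}$$
valid for every centered Gaussian Hermitian matrix with $\overline{h^2}=1$. To see it, write $h=\sum g_\alpha X_\alpha$ with independent standard normal $g_\alpha$ and integrate by parts. This gives $2p-1$ terms $\sum_\alpha\overline{\langle X_\alpha h^aX_\alpha h^b\rangle}$ with $a+b=2p-2$. In the eigenbasis of $h$ the matrix $\sum_\alpha|(X_\alpha)_{xy}|^2$ is doubly stochastic, so by Young's inequality each term is at most $\overline{\langle h^{2p-2}\rangle}$.

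## III. Formulas for all moments, uniform in the ranks

### A. One species

Using (2) to remove one chord at a time is the method of [7]. We need it for unequal and unbounded ranks, with a uniform error. This will follow from an exact duality.

For a list $R=(r_1,\dots,r_a)$, let $|R|=\sum r_l$ and $O_R=h_{r_1}\cdots h_{r_a}$, with independent factors. Let $u_R(\nu)$ be the mean squared norm of the rank $\nu$ part of $O_R$. This is a probability distribution on $\nu\le|R|$.

For a second list $S$, with further independent factors, put $T(R,S)=\overline{\langle O_R^\dagger O_S^\dagger O_RO_S\rangle}$. Averaging first over $O_S$, or first over $O_R$, gives
$$T(R,S)=\sum_\nu u_R(\nu)\prod_{s\in S}\varphi_s(\nu)=\sum_\nu u_S(\nu)\prod_{r\in R}\varphi_r(\nu).\tag{4}$$
So $T$ is symmetric, lies in $[0,1]$ and is non-increasing in every entry. Define
$$w(r,s)=T((r),(s)),\qquad \rho(s)=\varphi_s(1)=\frac{1-s/m}{1+s/n}.$$
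The function $w$ is the normalized form of the function $Z$ of [8].

**Lemma 1.** *Let $L\ge1$ and let $S$ have $b$ entries. Then*
$$\Big|T(R,S)-\prod_{s\in S}\rho(s)^{|R|}\Big|\le(6b+3)\frac{|R|}{L},\tag{5}$$
$$\big|w(r,s)-e^{-rs/M}\big|\le 11\,\frac{\max(r,s)}{L},\tag{6}$$
$$T(R,S)=\prod_{r\in R,\,s\in S}w(r,s)+O(L^{-1/3}).\tag{7}$$
*The last constant depends only on the lengths of the lists.*

*Proof.* For $x\in[0,1]$, $\delta\ge0$ and integer $\nu\ge0$,
$$0\le(1-x)^\nu-\big(1-(1+\delta)x\big)_+^\nu\le\delta\,\nu x(1-x)^{\nu-1}\le\delta.\tag{8}$$

In (5) we may assume $1\le|R|\le L/2$. Let $\bar\nu$ be the mean of $u_R$. We have
$$1-\varphi_1(\nu)\le\frac\nu M,\qquad \rho(r)\le\frac1{1+r/M},\qquad u_{(1)}(0)=\frac{m}{N(n+1)}\le\frac1L.$$
Comparing the two forms of (4) for $S=(1)$ gives
$$\frac{\bar\nu}{M}\ge1-T(R,(1))=\big(1-u_{(1)}(0)\big)\Big(1-\prod_{r\in R}\rho(r)\Big)\ge\Big(1-\frac1L\Big)\frac{|R|}{M+|R|}.$$
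Hence $1-\bar\nu/|R|\le3|R|/L$.

Next, for $\nu\le|R|$,
$$\varphi_s(\nu)=\prod_{l<\nu}(1-x_l)_+,\qquad x_l=\frac{s(N-2l)}{(m-l)(n-l+s)},$$
with $1-x_0=\rho(s)$ and $x_0\le x_l\le(1+6|R|/L)x_0$. By (8), $|\varphi_s(\nu)-\rho(s)^\nu|\le6|R|/L$. Finally, $0\le y^\nu-y^{|R|}\le1-\nu/|R|$ for $y\in[0,1]$. Inserting these estimates in (4) proves (5).

With $x=s/M$, both $\rho(s)$ and $e^{-x}$ lie in $[1-x,1/(1+x)]$. By (8) their $r$-th powers differ by at most $x\le2s/L$. This and (5) give (6).

For (7), let $t=\lceil L^{2/3}\rceil$. If all entries of one list are at most $t$, apply (5) to $T(R,S)$ and to each factor $w$. Otherwise both lists have an entry above $t$. By monotonicity, $T(R,S)$ and the product are then both at most $w(t,t)$, which is $O(L^{-1/3})$ by (6). ∎

Now give each chord $c$ of a diagram $D$ a rank $r_c$, and place one independent copy of $h_{r_c}$ at both of its ends. Let $E(D)$ be the averaged normalized trace of the resulting word. We write $c\times c'$ when two chords cross.

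**Lemma 2.** *Uniformly in the ranks, $E(D)=\prod_{c\times c'}w(r_c,r_{c'})+O(L^{-1/6})$, with a constant depending only on the number of chords.*

*Proof.* Take a chord of minimal length, and let $r$ be its rank. The letters between its ends belong to distinct chords, which are exactly those crossing it. The word is therefore $Uh_rO_Rh_rV$, and averaging over $h_r$ turns it into $U\Phi_r(O_R)V$. With $\omega=\prod_{s\in R}w(r,s)$, Eq. (7) gives
$$\overline{\|\Phi_r(O_R)-\omega O_R\|^2}=T(R,(r,r))-2\omega T(R,(r))+\omega^2=O(L^{-1/3}).$$
By (3) and Hölder's inequality, $\overline{\|VU\|^2}$ is bounded. By Cauchy–Schwarz, we may delete the chord and multiply by $\omega$, at a cost $O(L^{-1/6})$. Induction completes the proof. ∎

### B. Two species

The term $(i,k-i)$ of (1) carries a fraction
$$P_i\propto v^2(i,k-i)\,\Lambda^0(N_1,m_1,i)\,\Lambda^0(N_2,m_2,k-i),\qquad\sum_iP_i=1,\tag{9}$$
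of the variance. Let $I,I',I_c,\dots$ be independent with law $P$, and write $\mathbb E$ for the average over them. With $w_a$ the function $w$ of species $a$, put
$$W(i,i')=w_1(i,i')\,w_2(k-i,k-i').$$

The covariance of each term of (1) is a tensor product of one species covariances. Wick's theorem then gives $q=\mathbb E\,W(I,I')\in[0,1]$ exactly. With Lemma 2 it gives, for $L=\min(L_1,L_2)$,
$$\mu_{2p}=\sum_D\mathbb E\prod_{c\times c'}W(I_c,I_{c'})+O_p(L^{-1/6}).\tag{10}$$
The main term has the graphon form of [13]. By (6),
$$|W-W_0|\le\frac{22k}{L},\qquad W_0(i,i')=\exp\Big(-\frac{ii'}{M_1}-\frac{(k-i)(k-i')}{M_2}\Big).\tag{11}$$

For the sixth moment, put $\widetilde W=W-q$ and $f(i)=\mathbb E\,\widetilde W(i,I)$. Expanding (10) gives
$$\Delta=3(1+q)\,\mathbb Ef(I)^2+\mathbb E\,\widetilde W(I,I')\widetilde W(I',I'')\widetilde W(I'',I)+O(L^{-1/6}).\tag{12}$$

Let $\Omega=\mathbb E|W(I,I')-q|$. By (10), $\mu_{2p}$ differs from its $q$-normal value by $O_p(\Omega+L^{-1/6})$. If $\Omega\to0$ and $L\to\infty$, pass to a subsequence on which $q$ converges. The method of moments and the continuity of the limit law then give $d\to0$. Hence for each $\varepsilon>0$ there is $\eta\in(0,1)$ such that
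$$d>\varepsilon\ \text{ and }\ L\ge1/\eta\quad\Longrightarrow\quad\Omega\ge\eta.\tag{13}$$

Conversely, (3) makes all powers uniformly integrable. So along any sequence of sectors whose distance to the family of $q$-normal laws tends to zero, $\Delta\to0$.

## IV. The $q$-normal form as a function of $(m_1,m_2)$

### A. Competing ranks

**Lemma 3.** *Given $\eta\in(0,1)$, there are $c\ge1$, $K\ge10c$ and $\beta,\gamma>0$ with the following property. If $L_1,L_2\ge K\sqrt N$ and $\Omega\ge\eta$, then $P(A),P(B)\ge\beta$ for one of these pairs of subsets of $\{0,\dots,k\}$.*

*(I) For $k\ge4c\sqrt N$: $A=\{i<c\sqrt N\}$ and $B=\{i>k-c\sqrt N\}$.*

*(II) For $k<4c\sqrt N$, after interchanging the species if necessary: $A=\{i\le tg\}$ and $B=\{i\ge(t+1)g\}$. Here $t\in[0,K]$ is an integer and $g$ is a power of $2$ with $\gamma\sqrt{L_1}\le g\le\sqrt{L_1}$.*

*In case (I) the hypothesis $\Omega\ge\eta$ may be replaced by $q\ge\eta/2$.*

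*Proof.* Choose $c$ with $e^{-c^2}<\eta/8$, and then $K$ large. By (6) and monotonicity, $w_a(r,s)\le\eta/4$ whenever $r,s\ge c\sqrt N$.

(I) Since $q\ge\Omega/2\ge\eta/2$, we have $W(I,I')>\eta/4$ with probability at least $\eta/4$. On that event one of $I,I'$ lies in $A$ and the other in $B$. So $2P(A)P(B)\ge\eta/4$.

(II) By (11), $|W-W_0|\le\eta/4$. Two independent copies of $W_0(I,I')$ therefore differ in mean by at least $\eta/2$. Change one argument at a time, and then one species at a time. For one species, say the first, we obtain
$$\mathbb E\big|e^{-UU''}-e^{-U'U''}\big|\ge\eta/8,\qquad U=I/\sqrt{M_1}.$$

Let $\beta=\eta/100$, and let $y_-\le y_+$ be the lower and upper $\beta$-quantiles of $U$. All three variables lie in $[y_-,y_+]$ with probability at least $1-6\beta$. Some three points of this interval therefore give a difference of at least $\eta/16$, so
$$\eta/16\le\min\big(e^{-y_-^2},\ y_+(y_+-y_-)\big).$$
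Thus $y_-$ is bounded above, and $y_+-y_-\ge\gamma'$ for some $\gamma'=\gamma'(\eta)\in(0,1]$. Take the power of $2$ with $\gamma'\sqrt{M_1}/4<g\le\gamma'\sqrt{M_1}/2$. Then $[y_-\sqrt{M_1},y_+\sqrt{M_1}]$ contains an interval $[tg,(t+1)g]$ with $t$ bounded. ∎

We call $(A,B)$ a *witness* for the sector. In case (I) put $g=k/2$. In both cases,
$$i'-i\ge g,\qquad|i+i'-k|\le4c\sqrt N\qquad(i\in A,\ i'\in B).\tag{14}$$
A bulk sector has $g\ge c'\max(k,\sqrt N)$ with $c'>0$. So a witness forces
$$\mathrm{Var}\,I\ge\beta^2g^2\ge c''\max(k^2,N)\quad\text{in the bulk}.\tag{15}$$

### B. Number of exceptional sectors

**Theorem 1.** *For every $\varepsilon>0$ there is $C=C(\varepsilon,\kappa)$ such that, for all $N\ge2$, all $k$ and all strengths, at most $CN^{3/2}\log N$ sectors are $\varepsilon$-exceptional.*

*The order is attained. There are $\varepsilon_0,c_0>0$ such that, for all large $N$, with $N_1=N_2=N$, $k=\lfloor\sqrt N\rfloor$ and suitable strengths, at least $c_0N^{3/2}\log N$ sectors are at distance more than $\varepsilon_0$ from every $q$-normal law.*

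*Proof of the upper bound.* We may assume that $N$ is large and $k\le2N$. Put
$$\delta_a=N_a+k-2m_a.$$
Discard the $O(N^{3/2})$ sectors with $\min_aL_a<K\sqrt N$ or $\max_a|\delta_a|<K\sqrt N$. By (13), each remaining exceptional sector has a witness.

Fix $(A,B)$ and consider
$$G(m_1,m_2)=\log\frac{P(B)}{P(A)}.$$
In a sector with this witness, $|G|\le\log(1/\beta)$. We show that $G$ cannot stay in this range for long.

For $i\le m_1<N_1$,
$$\frac{\Lambda^0(N_1,m_1+1,i)}{\Lambda^0(N_1,m_1,i)}=\frac{(m_1+1)n_1}{Q(i)},\qquad Q(i)=(m_1+1-i)(n_1+i).$$
So the step $m_1\to m_1+1$ multiplies $P_{i'}/P_i$ by $Q(i)/Q(i')$. The strengths have dropped out. Moreover,
$$Q(i)-Q(i')=(i'-i)(\delta_1-1+i+i'-k).$$
If $|\delta_1|\ge K\sqrt N$, then (14) shows that for $i\in A$ and $i'\in B$ this difference has the sign of $\delta_1$ and modulus at least $g|\delta_1|/2$.

The step may also make the new rank $i=m_1+1$ available. This cannot happen when $\delta_1<0$, because then $m_1>k$. When $\delta_1>0$ and $P(B)>0$, the new rank is not in $A$, so it can only increase $G$. Thus $G$, once finite, stays finite, and
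$$\operatorname{sgn}(\delta_1)\,\big[G(m_1+1,m_2)-G(m_1,m_2)\big]\ge\frac{g|\delta_1|}{2\max_iQ(i)}.\tag{16}$$
Since (14) is symmetric in the species, the analogous estimate holds for steps in $m_2$, with the opposite sign. We now count in two ranges.

*Case (I), or case (II) with $L_1\ge N_1/8$.* There are $O(1)$ possible witnesses, each with $g\ge c'\sqrt N$. Also $Q\le N^2$. Consider a dyadic shell $X\le\max_a|\delta_a|<2X$, where $K\sqrt N\le X\le3N$.

In the part of the shell with $|\delta_1|\ge X$ there are $O(X)$ values of $m_2$. Fix one of them and the sign of $\delta_1$. By (16), $G$ is monotone in $m_1$, with steps of size at least $c'XN^{-3/2}/2$. Only $O(N^{3/2}/X)$ values of $m_1$ can therefore have $|G|\le\log(1/\beta)$. The part with $|\delta_2|\ge X$ is treated by varying $m_2$. Each shell contributes $O(N^{3/2})$ sectors, and there are $O(\log N)$ shells.

*Case (II) with $L_1<N_1/8$.* For each $g$ there are $O(1)$ witnesses. The number $m_1$ is confined to the two intervals on which $K\sqrt N\le L_1\le\min(N_1/8,\,g^2/\gamma^2)$. There $|\delta_1|\ge N_1/2$ and $Q\le4NL_1$, so the steps in (16) are at least a constant times $1/g$. This allows $O(g)$ values of $m_1$ for each $m_2$. Summing $O(gN)$ over the powers of two $g\le\sqrt N$ gives $O(N^{3/2})$. ∎

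*Proof of the lower bound.* Fix $x\in[0,1/2)$ and let $i=\lfloor xk\rfloor$. Take $v^2(i,k-i)=v^2(k-i,i)=1$, with all other strengths zero. Then $P_{k-i}/P_i=J(m_1)/J(m_2)$, where
$$J(m)=\frac{\Lambda^0(N,m,k-i)}{\Lambda^0(N,m,i)}=\mathrm{const}\prod_{l=i}^{k-i-1}\big[(N+k-2l)^2-\delta^2\big],\qquad\delta=N+k-2m.$$
For $|\delta_a|\le N/4$ and large $N$, it follows that $|\log(P_{k-i}/P_i)|\le2k|\delta_1^2-\delta_2^2|/N^2$.

For a small constant $\theta>0$, consider the sectors with
$$|\delta_1|,|\delta_2|\le\theta N,\qquad|\delta_1^2-\delta_2^2|\le\theta N^{3/2}.\tag{17}$$
In them both weights are $\frac12+O(\theta)$, and $k^2/M_a=4+O(\theta)+o(1)$. Equations (11) and (12) give
$$\Delta=-\frac18\Big(e^{-8x(1-x)}-e^{-4[x^2+(1-x)^2]}\Big)^3+O(\theta)+o(1).\tag{18}$$
For small $\theta$ this is bounded away from zero. By the last paragraph of Section III B, these sectors stay at a positive distance from all $q$-normal laws.

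Each admissible $\delta_1\in[N^{3/4},\theta N]$ allows at least $\theta N^{3/2}/(4\delta_1)$ values of $\delta_2$ in (17). The sum over $\delta_1$ is of order $N^{3/2}\log N$. ∎

For $x>0$ this example consists entirely of interactions between the two species. Its exceptions include bands along $m_1=m_2$ and $m_1+m_2=N+k$. The bands widen from $N^{1/2}$ to $N^{3/4}$ as they approach their crossing at half filling.

### C. Location of the exceptions and the value of $q$

Let $\tau=\log(m_1n_1/m_2n_2)$.

**Theorem 2.** *Fix $\varepsilon>0$ and $C_0$. Consider bulk sectors, with $N$ large.*

*(a) If $k\le C_0\sqrt N$, there are at most $C$ numbers $\tau_l$, depending on the interaction, such that every $\varepsilon$-exceptional sector has $|\tau-\tau_l|\le C/\sqrt N$ for some $l$.*

*(b) If $v^2(i,k-i)$ is within a factor $C_0$ of a positive log-concave sequence in $i$, there are no $\varepsilon$-exceptional sectors, for any $k$.*

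*(c) If all strengths lie in $[1/C_0,C_0]$, then uniformly in $k$,*
$$q=\exp\Big(-\frac{k^2(N_1+N_2)}{(\sqrt{m_1n_1}+\sqrt{m_2n_2})^2}\Big)+o(1).$$

Parts (b) and (c) cover both families of strengths examined numerically in [8].

*Proof.* (a) In the bulk, uniformly for $i\le C_0\sqrt N$,
$$\Lambda^0(N_a,m_a,i)=\frac{(m_an_a)^i}{i!^2}\exp\Big(-\frac{i^2}{2m_a}+\frac{i^2}{2n_a}+o(1)\Big).\tag{19}$$
Up to bounded factors and normalization, $P_i$ therefore equals $v^2(i,k-i)\,e^{i\tau}/[i!(k-i)!]^2$. For each of the $O(1)$ bulk witnesses this gives $G=G_0(\tau)+O(1)$, with $|G_0'|\ge g\ge c'\sqrt N$. The condition $|G|\le\log(1/\beta)$ confines $\tau$ to an interval of length $O(N^{-1/2})$.

(b) First let $a_i=v^2(i,k-i)$ be log-concave. With $j=k-i$, the ratio
$$r(i)=\frac{(i+1)P_{i+1}}{P_i}=\frac{a_{i+1}}{a_i}\,\frac{(m_1-i)(n_1+i+1)}{i+1}\,\frac{j^2}{(m_2-j+1)(n_2+j)}$$
is non-increasing on the support of $P$, with $r=0$ at its upper end. Let $\bar I=\mathbb EI$ and let $i_0$ be the lower end. Then
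$$\mathrm{Var}\,I-\bar I=\mathbb E\big[r(I)(I-\bar I)\big]+i_0P_{i_0}(i_0-1-\bar I)\le0.$$
So $\mathrm{Var}\,I\le k$. Changing the strengths by bounded factors changes each $P_i$ by a bounded factor, and $\mathrm{Var}\,I=O(k)$ persists. For large $N$ this contradicts (15).

(c) We may assume that $k/\sqrt N$ has a limit in $[0,\infty]$. If the limit is $0$, both sides tend to $1$ by (11). If it is $\infty$, part (b) shows that no witness exists, so $q\to0$ by the last statement of Lemma 3.

Otherwise, by (19), $P_i$ is comparable to the normalized square of a binomial distribution with parameter
$$x=\frac{\sqrt{m_1n_1}}{\sqrt{m_1n_1}+\sqrt{m_2n_2}}.$$
Thus $I/k-x\to0$ in probability, and (11) gives the formula. ∎

### D. What the sixth moment proves

**Theorem 3.** *(a) Consider a sequence of nonzero interactions with $N\to\infty$ and $k=O(\sqrt N)$. Let $\mathcal O\subset(0,1)^2$ be an open set of fillings. Then $d\to0$ uniformly on compact subsets of $\mathcal O$ if and only if $\Delta\to0$ uniformly on compact subsets of $\mathcal O$.*

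*(b) There is a sequence of interactions and bulk sectors, with $k\asymp\sqrt N$, whose limiting density is not $q$-normal but has the first eight moments of a $q$-normal law.*

*Proof.* (a) Necessity was noted in Section III B. For sufficiency, suppose that $\Delta\to0$ on compact subsets, but $d>\varepsilon$ in sectors whose fillings converge to a point of $\mathcal O$.

By (15), $k\asymp\sqrt N$ and $I/k$ has variance bounded below. Along a subsequence, $k^2/M_a\to\lambda_a\in(0,\infty)$, and the law of $I/k$ tends to a law $\alpha$ on $[0,1]$ that is not a point mass. The limiting kernel is
$$W(x,y)=e^{-\lambda_1xy-\lambda_2(1-x)(1-y)}.$$

Move $m_1$ away from $N_1/2$, one particle at a time, to a value $m_1'$. The quantity $k\log(m_1'n_1'/m_1n_1)$ decreases in steps of size $O(k/N)$, and after $N^{4/5}$ steps it tends to $-\infty$. It can thus be made to converge to any $t\le0$ without changing the limiting fillings. By (19), the law of $I/k$ in these sectors tends to $\alpha_t(dx)\propto e^{tx}\alpha(dx)$.

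Let $\Delta(t)$ be the main term of (12) for $\alpha_t$. By hypothesis it vanishes for $t\le0$. It is real analytic, so it vanishes for all real $t$.

One endpoint $b$ of the support of $\alpha$ differs from $\lambda_2/(\lambda_1+\lambda_2)$. Send $t$ to $+\infty$ or $-\infty$ so that $\alpha_t$ concentrates at $b$. Its variance $s^2$ is positive and tends to zero. The derivative $f'(x)$ converges uniformly to
$$\partial_xW(x,b)=[\lambda_2(1-b)-\lambda_1b]\,W(x,b),$$
which has no zero on $[0,1]$. Hence $\mathbb Ef^2\ge c's^2$ eventually. The triangle term in (12) has modulus at most $(\mathbb E\widetilde W^2)^{3/2}=O(s^3)$. So $\Delta(t)>0$ eventually, a contradiction.

(b) Take $N_1=N_2=N$, $m_1=m_2=\lfloor N/2\rfloor$ and $e^{-k^2/M_1}\to1-b$, with $b\in(0,1)$. Keep only $v^2(k,0)=z$ and $v^2(0,k)=1-z$, with $z\in(0,1)$. The two terms of $H$ are independent and act on different tensor factors. By (10), the limit is the convolution of two $q$-normal laws with $q=1-b$, scaled to variances $z$ and $1-z$.

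This convolution has compact support and mass of order $s^3$ within distance $s$ of its edge. A compactly supported $q$-normal has mass of order $s^{3/2}$ there. So the limit is not $q$-normal.

The $q$-normal with $q=1-b$ has fourth, sixth and eighth cumulants
$$-b,\qquad6b^2-b^3,\qquad-92b^3+45b^4-10b^5+b^6.$$
In the convolution these are multiplied by
$$t=z^2+(1-z)^2,\qquad\frac{3t-1}{2},\qquad\sigma=\frac{t^2+2t-1}{2},$$
respectively. We must therefore compare with the $q$-normal having $q=1-bt$. The sixth cumulants agree when
$$b=\frac{6(2t-1)}{2t^2+2t-1},$$
which lies in $(0,1)$ for $1/2<t\le5/9$. On this curve the difference of the eighth cumulants, divided by $b^4$, is
$$\tfrac{23}{3}(t^2-1)(2t^2+2t-1)-45(t^4-\sigma)+10b(t^5-\sigma)-b^2(t^6-\sigma).$$
This equals $-1/16$ at $t=1/2$. At $t=5/9$, where $b=54/59$, the four terms are $-3.8608$, $5.1578$, $-1.4365$ and $0.1512$ to four decimals, and their sum exceeds $0.01$. So the expression vanishes for some $t\in(1/2,5/9)$. ∎

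## V. Extension to two species boson systems

For bosons we consider the sectors with $m_1,m_2\le\kappa N$. For one species, the facts of Section II C hold with $\nu=0,\dots,m$ and [4,16]
$$\Lambda^\nu_B(N,m,r)=\binom{m-\nu}{r}\binom{N+m+\nu-1}{r}.$$

**Theorem 4.** *For BEGUE($k:\pi\nu$), for all $k$ and all strengths, at most $C(\varepsilon,\kappa)N^{3/2}$ of these sectors are $\varepsilon$-exceptional. For small $\varepsilon$ this order is attained.*

*Proof.* For one species put $L=\min(m,N)$ and $M=m(N+m)/N$, so that $L\le M\le CL$. Again $\varphi_r(\nu)\in[0,1]$ is non-increasing in $r$. The inputs to Lemma 1 become
$$1-\varphi_1(\nu)\le\frac{\nu}{M}\Big(1+\frac\nu N\Big),\qquad u_{(1)}(0)\le\frac1N,\qquad x_l=\frac{s(N+2l)}{(m-l)(N+m+l-s)}.$$
Here $s/M\le x_0\le(s/M)(1+s/N)$, and $x_0\le x_l\le(1+6l/L)x_0$ for $l\le L/2$. These give $1-\bar\nu/|R|\le3|R|/L$ as before. Lemmas 1–3 and Eqs. (10)–(13) follow, with constants depending on $\kappa$.

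The step $m_1\to m_1+1$ now multiplies $P_{i'}/P_i$ by $Q(i)/Q(i')$ with
$$Q(i)=(m_1+1-i)(N_1+m_1-i),$$
which is decreasing in $i$. A newly available rank again cannot lie in $A$. So (16) is replaced by
$$G(m_1+1,m_2)-G(m_1,m_2)\ge\frac{g}{m_1+1},$$
and there is no stationary point.

Discard the sectors with $\min_aL_a<K\sqrt N$. For each $m_2$, the witness of type (I) occurs for $O(\sqrt N)$ values of $m_1$. A witness of type (II) requires $m_1=O(g^2)$, and so occurs for $O(g)$ values. Summing over $g$ and $m_2$ gives $O(N^{3/2})$.

For sharpness, use the interaction from the lower bound of Theorem 1. Take the sectors with $(1-\theta)N\le m_a\le N$ and $|m_1-m_2|\le\theta\sqrt N$. In this range the bosonic $\log J(m)$ has increments $O(N^{-1/2})$, so both weights are $\frac12+O(\theta)$. Also $k^2/M_a=\frac12+O(\theta)+o(1)$. Equation (18) holds with both exponents divided by $8$, and there are of order $N^{3/2}$ such sectors. ∎

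## VI. Conclusions

When both species have of order $N$ sp states, the conclusion of [8] that the strengths do not affect the $q$-normal form is true for almost all particle numbers and false for some. The largest possible number of exceptions has order $N^{3/2}\log N$ for fermions, and $N^{3/2}$ for bosons at bounded density. For bulk fermion sectors with $k=O(\sqrt N)$, the sixth moment is a conclusive test when it is applied across an open set of fillings, but not in one sector.

These results are asymptotic and concern the ensemble averaged density. They have content mainly for $k\gtrsim\sqrt N$, since for $k\ll\sqrt N$ every bulk sector is close to Gaussian. We have not determined the best dependence on $\varepsilon$, nor whether some fixed number of moments beyond the eighth suffices in a single sector.

## References

[1] J. B. French and S. S. M. Wong, Phys. Lett. B **33**, 449 (1970); O. Bohigas and J. Flores, Phys. Lett. B **34**, 261 (1971).

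[2] K. K. Mon and J. B. French, Ann. Phys. (N.Y.) **95**, 90 (1975).

[3] L. Benet, T. Rupp and H. A. Weidenmüller, Ann. Phys. (N.Y.) **292**, 67 (2001).

[4] V. K. B. Kota, J. Math. Phys. **46**, 033514 (2005).

[5] L. Erdős and D. Schröder, Math. Phys. Anal. Geom. **17**, 441 (2014).

[6] M. Vyas and V. K. B. Kota, J. Stat. Mech. (2019) 103103.

[7] J. Tall and S. Tomsovic, arXiv:2604.14522.

[8] M. Vyas and V. K. B. Kota, arXiv:2306.12513.

[9] V. K. B. Kota, N. D. Chavda and M. Vyas, arXiv:2606.29210.

[10] R. Speicher, Lett. Math. Phys. **27**, 97 (1993).

[11] M. Berkooz, N. Brukner, Y. Jia and O. Mamroud, Phys. Rev. Lett. **133**, 221602 (2024).

[12] W. Liu and H. Shen, arXiv:2602.00789.

[13] G. Cébron, P. Oliveira Santos and P. Youssef, arXiv:2411.13062.

[14] S. Ghirlanda and F. Guerra, J. Phys. A **31**, 9149 (1998).

[15] M. E. H. Ismail, D. Stanton and G. Viennot, Europ. J. Combin. **8**, 379 (1987).

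[16] T. Asaga, L. Benet, T. Rupp and H. A. Weidenmüller, Ann. Phys. (N.Y.) **298**, 229 (2002).
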